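# Metric Dependence Screening under Strong Mixing: An Expander Dichotomy and Anomalous Rates in Hadamard Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Metric dependence screening ranks object valued features by the share of their Fréchet variance that a target explains. Its existing guarantees for $\alpha$-mixing data rest on an entropy bound for one flat space. We determine exactly which Hadamard spaces allow guarantees without such a bound. If the space contains no expanders, then sample Fréchet means and screening scores concentrate at a dimension-free polynomial rate under geometric $\alpha$-mixing, and screening is exact in ultrahigh dimension. Otherwise, a feature with population score zero can receive an empirical score near one, and no procedure that tolerates measurement error can distinguish it from a perfectly predictable feature. There is no intermediate case. The exponent in the first case can be arbitrarily small. For every $\omega\in(0,1/2)$, we construct a compact Hadamard space that embeds bi-Lipschitzly in Hilbert space, together with a geometrically mixing series whose sample Fréchet mean stays at distance at least a constant times $n^{-\omega}/\log n$ from the population mean.

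## 1. Introduction

Marginal screening reduces a very large collection of features before a more structured method is applied (Fan and Lv, 2008). When the features are curves, covariance matrices or trees, a natural score is the Fréchet correlation coefficient of He et al. (2026). Chen et al. (2026) use its sliced estimator for asset selection and call the procedure metric dependence screening (MDS). They prove concentration and sure screening under geometric $\alpha$-mixing for Hölder point-curve objects, using the metric entropy of that space. They also propose the procedure for other metrics. This raises the question of which geometries make it valid.

For independent data in nonpositive curvature, entropy is known to be unnecessary. Sample Fréchet means have dimension-free root-$n$ bounds (Le Gouic et al., 2023; Escande, 2024; Brunel and Serres, 2024). For dependent data, Bulté and Sørensen (2024) assume moment contraction and a local entropy bound. The closest work is Rico and Schötz (2026), whose entropy-free bounds rely on couplings that resample one observation and move the others only slightly. Strong mixing does not supply such couplings, and we show that it leads to different behavior.

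The obstruction comes from the theory of nonlinear spectral gaps (Gromov, 2003; Izeki and Nayatani, 2005; Mendel and Naor, 2013). Following Gromov, Kondo (2012) showed that Hadamard spaces can contain expanders. A walk on such an expander mixes quickly while barely moving in the metric. The main difficulties are to show that this is the only obstruction, for arbitrary non-Markov series, and to find what rates remain in its absence. Our contributions are threefold.

- **Geometrically**, we prove that MDS is uniformly consistent on a Hadamard space if and only if the space contains no expanders. Uniform consistency always improves to a polynomial rate.
- **Statistically**, we obtain exponential tail bounds and exact screening with an explicit exponent. The rate is root-$n$, up to logarithms, on Hilbert spaces, Hadamard manifolds and trees. On phylogenetic tree spaces the bounds do not depend on the number of leaves.
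- **Conceptually**, we show that geometry alone can produce the rates associated with long memory. This happens for geometrically mixing data in spaces that are bi-Lipschitz equivalent to subsets of Hilbert space. Hence no universal exponent exists.

Section 2 defines the score and the geometric conditions. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. Proofs are in the appendices.

## 2. Methodology

### 2.1. Setup: objects and target

Let $(\mathcal X,d)$ be a separable Hadamard space, that is, a separable complete CAT(0) space. For a bounded random element $Z$, write $b(Z)$ for the unique minimizer of $z\mapsto\mathbb E\,d^2(Z,z)$ and $V(Z)$ for the minimum. Conditional versions are defined through regular conditional laws.

We use two facts from Sturm (2003). The first is Jensen's inequality, $f(b(Z))\le\mathbb Ef(Z)$ for continuous convex $f$. In particular, $b(Z)$ lies in every closed convex set containing $Z$. The second is the variance inequality
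$$\mathbb E\,d^2(Z,z)\ge V(Z)+d^2(b(Z),z).\tag{1}$$
It implies, for independent $U$ and $W$,
$$\mathbb E\,d^2(U,W)\ge V(U)+V(W).\tag{2}$$
Directly from the definition, $V$ is concave in the law and $\sqrt V$ is $1$-Lipschitz for the $L^2$ distance. Products carry the $\ell_2$ metric, so means are taken coordinatewise and variances add.

For $\sigma$-fields, let $\alpha(\mathcal G,\mathcal H)=\sup|\Pr(G\cap H)-\Pr(G)\Pr(H)|$ over $G\in\mathcal G$ and $H\in\mathcal H$. For a stationary series, $\alpha(j)$ is this coefficient between times $t\le0$ and times $t\ge j$.

### 2.2. The screening score

We observe features $X^1_t,\dots,X^p_t\in\mathcal X$ and a real target $Y_t$ for $t=1,\dots,n$. For a generic feature, the population coefficient is
$$\rho=1-\frac{\mathbb E\,V(X\mid Y)}{V(X)}.$$
Let $\Omega_1,\dots,\Omega_M$ be a nonrandom partition of the range of $Y$, with probabilities $p_m$ and empirical frequencies $\widehat p_m$. Let $\widehat b_n$ and $\widehat V$ be the sample Fréchet mean and variance, and let $\widehat V_m$ be the sample Fréchet variance within slice $m$. The MDS score is
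$$\widehat\rho_n=1-\frac{\sum_m\widehat p_m\widehat V_m}{\widehat V}\in[0,1].$$
Empty slices contribute zero, and $\widehat\rho_n=0$ if $\widehat V=0$. The active and screened sets are
$$\mathcal A^\star=\{k:\rho^k>0\},\qquad\widehat{\mathcal A}_n=\{k:\widehat\rho^k_n\ge\kappa n^{-\tau}\}.$$

### 2.3. Two geometric conditions

We call $\mathcal X$ *expander-free* if there is $K<\infty$ such that
$$V(\phi(S_0))\le K\,\mathbb E\,d^2(\phi(S_0),\phi(S_1))\tag{3}$$
for every stationary reversible finite Markov chain $(S_t)$ with second largest eigenvalue at most $1/2$, and every map $\phi$ from its state space to $\mathcal X$.

The *decorrelation constant* $\chi(\mathcal X)$ is the least $\chi\in[0,1]$ such that
$$\mathbb E\,d^2(U,W)\ge(1-\chi)\{V(U)+V(W)\}-64\,\alpha(U,W)\,r^2\tag{4}$$
whenever $U$ and $W$ take values in a common ball of radius $r$. It measures how much of (2) is lost when independence is relaxed to a small mixing coefficient.

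## 3. Theoretical properties

Fix constants $0<v_0\le1/50$, $K_0\ge1$, $c_0>0$, $L\ge8$ and $\beta\in(0,1]$. The assumptions are those of Chen et al. (2026), written in scale-free form and without their condition on the entropy of the space. They are imposed on each feature.

**Assumption 1.** The feature takes values in a closed ball $B$ of radius $R>0$, and $V(X)\ge v_0R^2$.

**Assumption 2.** We have $M\le n$, $p_m\ge1/(K_0M)$ and $\operatorname{diam}(\Omega_m)\le K_0/M$ for every $m$.

**Assumption 3.** The series $(X_t,Y_t)$ is stationary, with $\alpha(j)\le e^{-c_0j}$ for $j\ge1$.

**Assumption 4.** For all $z\in B$ and all $y,y'$ in the range of $Y$,
$$\big|\mathbb E[d^2(X,z)\mid Y=y]-\mathbb E[d^2(X,z)\mid Y=y']\big|\le LR^2|y-y'|^\beta.$$

A law and a partition satisfying Assumptions 1–4 are called *admissible*. The first result turns (4) into concentration.

**Theorem 1.** Suppose that (4) holds with $\chi<1$. For $n\ge3$ and $s\ge1$, put
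$$\theta=\frac12\log_2\frac2{1+\chi}\in\Big(0,\frac12\Big],\qquad\varepsilon_n(s)=(\log n)^2\Big(\frac sn\Big)^\theta.$$

(a) For every stationary series in a ball of radius $R$,
$$\mathbb E\,d(\widehat b_n,b(X))\le CR\inf_{g\in\mathbb N}\big\{(g/n)^\theta+\alpha(g)^{1/2}\big\}.$$
Under Assumption 3, $d(\widehat b_n,b(X))\le CR\,\varepsilon_n(s)$ with probability at least $1-e^{-s}$.

(b) Under Assumptions 1–4,
$$\Pr\Big(\max_{k\le p}|\widehat\rho^k_n-\rho^k|>C\{M^{-\beta}+M\varepsilon_n(s)^2\}\Big)\le5p\,e^{-s}.$$

The constant $C$ depends only on $\chi,v_0,K_0,c_0$ and $L$.

**Corollary 1.** In the setting of Theorem 1(b), let $M\asymp n^a$ and $0\le\tau<\min\{a\beta,2\theta-a\}$. Suppose that $\min_{k\in\mathcal A^\star}\rho^k\ge2\kappa n^{-\tau}$ with $\kappa>0$, and that $\log p=O(n^\zeta)$ with $0<\zeta<1-(a+\tau)/(2\theta)$. Then, for large $n$,
$$\Pr(\widehat{\mathcal A}_n=\mathcal A^\star)\ge1-\exp(-n^\zeta).$$
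On this event, every active feature is ranked above every inactive one.

The next result shows that Theorem 1 covers every Hadamard space on which a uniform guarantee is possible.

**Theorem 2.** For a separable Hadamard space with more than one point, the following are equivalent. The suprema run over admissible laws and partitions with $M_n$ slices.

1. The space is expander-free.
2. $\chi(\mathcal X)<1$.
3. For some $\tau>0$ and some $M_n\to\infty$ with $M_n\le n$, $\sup\mathbb E|\widehat\rho_n-\rho|=O(n^{-\tau})$.
4. For some $M_n\to\infty$ with $M_n\le n$, $\sup\mathbb E|\widehat\rho_n-\rho|\to0$.

If these conditions fail, then both of the following hold.

(a) For every $M_n\to\infty$ with $M_n\le n$, there are admissible laws, depending on $n$, with $\rho=0$ and $\widehat\rho_n\to1$ in probability.

(b) Fix $n$ and $\eta>0$. Suppose that each $X_t$ may be recorded with an arbitrary error of size at most $\eta R$. For every test of $\rho=0$ against $\rho=1$ over admissible laws, the two worst-case error probabilities sum to at least one.

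Part (b) is relevant to latent objects, such as volatility curves, which are observed only approximately. The last result shows that the root-$n$ rate can fail by any power in an expander-free space.

**Theorem 3.** For every $\omega\in(0,1/2)$ and $c_0>0$, there are a compact Hadamard space $\mathcal X$ and a constant $c>0$ with the following properties.

(a) The space embeds in Hilbert space with bi-Lipschitz distortion at most $84/\omega^2$. In particular, it is expander-free.

(b) It carries a stationary series $(Z_t)$ with $\alpha(j)\le e^{-c_0j}$ whose sample Fréchet means satisfy, almost surely,
$$d(\widehat b_n,b(Z_0))\ge\frac{c\,n^{-\omega}}{\log n}\qquad\text{for all }n\ge2.$$

(c) It carries an admissible series $(X_t,Y_t)$, with $Y_t$ uniform on $[0,1]$ and $\rho=0$, such that almost surely, for all large $n$ and every number $M\ge2$ of equal slices,
$$\widehat\rho_n\ge\frac{c\,n^{-2\omega}}{(\log n)^2}.$$

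Here the space and the laws do not depend on $n$. By (c), an inactive feature eventually passes every threshold $\kappa n^{-\tau}$ with $\tau>2\omega$.

## 4. Examples

The constant $\chi$ is controlled by familiar invariants. The invariant $\delta(\mathcal X)$ of Izeki and Nayatani (2005) is
$$\delta(\mathcal X)=\sup_\mu\inf_\phi\frac{|\int\phi\,d\mu|^2}{V(\mu)}.$$
Here $\mu$ is a finitely supported law with $V(\mu)>0$. The map $\phi$ is $1$-Lipschitz from the support of $\mu$ to Hilbert space and satisfies $|\phi(x)|=d(x,b(\mu))$.

**Proposition 1.** We have $\chi(\mathcal X)\le\delta(\mathcal X)$. If $\mathcal X$ embeds in Hilbert space with distortion $D$, then $\chi(\mathcal X)\le1-D^{-2}$.

### 4.1. Euclidean setting

Closed convex subsets of Hilbert space have $\chi=0$ and $\theta=1/2$. They include the point-curve space and the Wasserstein space over the line. For $\beta=1$, Corollary 1 allows every $\tau<1/2$ and needs no smoothness of the curves. The range in Chen et al. (2026) is at best $\tau<1/10$.

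### 4.2. Non-Euclidean setting

Hadamard manifolds and trees have $\delta=0$ (Izeki and Nayatani, 2005), so again $\theta=1/2$. This covers positive definite matrices with the affine invariant metric, uniformly in their size.

Complete CAT(0) cube complexes have $\delta\le1/2$ (Fujiwara and Toyoda, 2012, Theorem 1.4). Theorem 1 therefore holds on the tree spaces of Billera et al. (2001) with $\theta=\frac12\log_2(4/3)>0.2$, uniformly in the number of leaves.

For distortion $D$, Proposition 1 gives $\theta\ge1/(3D^2)$. By Theorem 3, the best exponent valid for all such spaces is $O(D^{-1/2})$. A polynomial dependence on the distortion is thus unavoidable.

Finally, suppose that $\alpha$ is replaced by the larger coefficient of absolute regularity. Then (2) gives (4) with $\chi=0$ in every Hadamard space, and the proof of Theorem 1 applies unchanged with $\theta=1/2$. The failures in Theorems 2 and 3 therefore disappear under geometric absolute regularity.

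## 5. Conclusion

In nonpositive curvature, expanders are the only obstruction to entropy-free MDS under strong mixing. Their absence guarantees a polynomial rate, whose exponent depends on the geometry.

We do not determine the exact exponent for the spaces of Theorem 3 or for cube complexes. The lower bounds in Theorem 3 concern the sample mean and the MDS score, and other estimators may do better. Positive curvature, unbounded objects and data-dependent slices are not treated.

## Appendix A. Proofs of Theorem 1 and Corollary 1

We use a doubling argument, as Ibragimov (1975) does for variances of sums. Sums are unavailable here, so we double a dual quantity built from conditional means. The contraction step is related to the use of conditional barycenters by Mendel and Naor (2013).

Throughout, $\mathcal Z$ is a separable Hadamard space satisfying (4) with $\chi<1$ and with $64$ replaced by a constant $A$.

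**Lemma A.1.** Let $Z$ take values in a ball of radius $r$ in $\mathcal Z$, and let $Z_i=b(Z\mid\mathcal G_i)$ for $i=1,2$. Then
$$V(Z_1)+V(Z_2)\le(1+\chi)V(Z)+A\,\alpha(\mathcal G_1,\mathcal G_2)\,r^2.$$

*Proof.* Put $o=b(Z)$, $u=(1+\chi)/2$ and $S=\sum_i\mathbb E\,d^2(o,Z_i)$. The conditional form of (1) gives $\sum_i\mathbb E\,d^2(Z,Z_i)\le2V(Z)-S$.

For each outcome, apply (2) to two laws: the one with masses $1-u$ and $u$ at $o$ and $Z$, and the uniform law on $Z_1,Z_2$. This yields
$$u(1-u)d^2(o,Z)+\tfrac14d^2(Z_1,Z_2)\le\frac{1-u}2\sum_id^2(o,Z_i)+\frac u2\sum_id^2(Z,Z_i).$$
Taking expectations and rearranging,
$$2\chi S+\mathbb E\,d^2(Z_1,Z_2)\le(1+\chi)^2V(Z).$$
Now use $S\ge V(Z_1)+V(Z_2)$ and (4), and divide by $1+\chi$. ∎

Let $(\xi_t)$ be stationary. Let $f_t(z)=f(z,\xi_t)$ be measurable, and convex and $1$-Lipschitz in $z\in\mathcal Z$. Assume that $f_t(b)=0$ at some fixed point $b$ and that $\mathbb Ef_t(z)\ge0$ for all $z$. For an integer interval $I$, define
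$$T(I)=\sup_{z\ne b}\frac{\big(-\sum_{t\in I}f_t(z)\big)_+}{d(z,b)}.$$
This is measurable by separability. It is subadditive in $I$ and satisfies $0\le T(I)\le|I|$.

**Lemma A.2.** For every integer $g\ge1$,
$$\mathbb E\,T(I)\le8g^\theta|I|^{1-\theta}+C_\theta|I|\sqrt{A\alpha(g)}.$$

*Proof.* For a random element $Z$ with $d(Z,b)\le r$, depending arbitrarily on the series, put $G_I(Z)=-\sum_{t\in I}\mathbb Ef_t(Z)$. Since $\mathbb Ef_t(b(Z))\ge0$, the Lipschitz property gives
$$G_I(Z)\le|I|\sqrt{V(Z)}.\tag{5}$$
Let $q=\sqrt{2(1+\chi)}=2^{1-\theta}$. Define $a_0=g$, $e_0=0$ and
$$a_{j+1}=qa_j+g,\qquad e_{j+1}=2e_j+a_j\sqrt{2A\alpha(g)}.$$
We claim that
$$G_I(Z)\le a_j\sqrt{V(Z)}+e_jr\qquad\text{whenever }|I|\le2^jg.\tag{6}$$

The case $j=0$ is (5). If $2^jg<|I|\le2^{j+1}g$, remove $g$ central indices, leaving intervals $I_1,I_2$ of length at most $2^jg$. Let $Z_i=b(Z\mid\xi_t,\ t\in I_i)$. Conditional Jensen gives $G_{I_i}(Z)\le G_{I_i}(Z_i)$ and $d(Z_i,b)\le r$. By Lemma A.1,
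$$\sqrt{V(Z_1)}+\sqrt{V(Z_2)}\le q\sqrt{V(Z)}+r\sqrt{2A\alpha(g)}.$$
Apply the induction hypothesis to each $Z_i$, and (5) to the removed indices. This proves (6) for $j+1$.

As $\sqrt2\le q<2$, we have $a_j\le4gq^j$ and $e_j\le C_\theta2^jg\sqrt{A\alpha(g)}$.

Now take finitely many points $z_i\ne b$ and put $r=\min_id(z_i,b)$. Move each $z_i$ toward $b$ along the geodesic until it is at distance $r$. By convexity, this does not decrease its quotient in the definition of $T$. Let $Z$ maximize $-\sum_{t\in I}f_t$ among the moved points and $b$. Since $V(Z)\le r^2$, (6) bounds the expected maximum of the quotients by $a_j+e_j$.

Exhausting a countable dense set gives $\mathbb E\,T(I)\le a_j+e_j$. If $|I|\ge g$, choose $j$ with $|I|\le2^jg\le2|I|$. Otherwise the lemma follows from $T(I)\le|I|$. ∎

The next proof removes gaps at every scale, in the manner of Merlevède et al. (2009).

**Lemma A.3.** If $\alpha(j)\le e^{-c_0j}$ and $A\le64n$, then for $n\ge3$ and $s\ge1$,
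$$\Pr\big(T(\{1,\dots,n\})>Cn\,\varepsilon_n(s)\big)\le e^{-s},$$
where $C$ depends only on $\chi$ and $c_0$.

*Proof.* We may assume $s\le n$. Put $\ell=\log n$. Lemma A.2 with $g=\lceil3\ell/c_0\rceil$ gives $\mathbb E\,T(I)\le C\ell|I|^{1-\theta}$ for $|I|\le n$.

Let $2^{j_0}$ be the largest power of two not exceeding $n/s$. For a constant $C_1\ge1$, define
$$\lambda=\frac{2^{-j_0(1-\theta)}}{20C_1\ell^2},\qquad\eta_j=C_1\ell\lambda\,2^{j(1-\theta)},\qquad g_j=\Big\lceil\frac{2^{j+1}\lambda+10\ell}{c_0}\Big\rceil.$$
For $j\le j_0$ we have $\eta_j\le1/(20\ell)$ and $\lambda2^j\le2^{j\theta}\le2^{j(1-\theta)}$. If $C_1$ is large enough, it follows that
$$\lambda g_j\le\eta_j,\qquad\lambda\,\mathbb E\,T(I)\le\eta_j\qquad(j\le j_0,\ |I|\le2^j).$$

For any $j$, removing up to $g_j$ central indices from an interval of length at most $2^{j+1}$ gives $T\le T_1+T_2+g_j$. Here $T_1,T_2$ correspond to possibly empty intervals of length at most $2^j$. Hoeffding's covariance identity gives
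$$|\operatorname{Cov}(e^{\lambda T_1},e^{\lambda T_2})|\le\alpha(g_j)e^{2^{j+1}\lambda}\le n^{-10}\le\eta_0^2.\tag{7}$$

*Small scales.* Let $\Psi(x)=e^x-1-x$ and $h_j=\max_{|I|\le2^j}\mathbb E\Psi(\lambda T(I))$. Then $h_0\le\eta_0^2$. With $U_i=e^{\lambda T_i}-1$ and $w=e^{\lambda g_j}-1$,
$$\Psi(\lambda T)\le\Psi(\lambda T_1)+\Psi(\lambda T_2)+\Psi(\lambda g_j)+(1+w)U_1U_2+w(U_1+U_2).$$
Suppose $j<j_0$ and $h_j\le\eta_j$. Then $\mathbb EU_i\le2\eta_j$ and $w\le2\eta_j\le1$. By (7), $\mathbb EU_1U_2\le5\eta_j^2$. Hence $h_{j+1}\le2h_j+20\eta_j^2$. Since $\eta_{j+1}^2\ge2\eta_j^2$, induction gives
$$h_j\le(10j+1)\eta_j^2\le\eta_j\qquad(j\le j_0).$$

*Large scales.* Let $\Lambda_j=\log\max_{|I|\le2^j}\mathbb Ee^{\lambda T(I)}$. The previous bound gives $\Lambda_{j_0}\le1$. By (7),
$$\Lambda_{j+1}\le2\Lambda_j+\lambda g_j+\log2\le2\Lambda_j+C(2^j\lambda^2+1).$$
For $J=\lceil\log_2n\rceil$, summing gives $2^{-J}\Lambda_J\le C(2^{-j_0}+\ell\lambda^2)\le C2^{-j_0}$. Thus $\Lambda_J\le Cs$. Markov's inequality completes the proof, because $s/\lambda\le Cn\,\varepsilon_n(s)$. ∎

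*Proof of Theorem 1.* Rescale so that $R=1/4$. Then $d^2(x,\cdot)$ is $1$-Lipschitz on $B$ for $x\in B$.

For (a), take $\mathcal Z=B$, $b=b(X)$ and $f_t(z)=d^2(X_t,z)-d^2(X_t,b)$. By (1),
$$n\,d^2(\widehat b_n,b)\le-\sum_tf_t(\widehat b_n)\le T\,d(\widehat b_n,b).$$
So $d(\widehat b_n,b)\le T/n$, and Lemmas A.2 and A.3 apply.

For (b), fix a feature. Let $b_m$ be its population mean on slice $m$, and let $m(t)$ be the slice containing $Y_t$. The space $\mathcal Z=B^M$ satisfies (4) with $A=64M$, by summing over coordinates. Apply Lemma A.3 to
$$f_t(z_1,\dots,z_M)=d^2(X_t,z_{m(t)})-d^2(X_t,b_{m(t)}).$$
By Proposition 1, the lemma also applies to centered linear functions on Euclidean space, where $T$ is the norm of a sum. Put $W_M=\mathbb E\,d^2(X_t,b_{m(t)})$ and $\varepsilon=C\varepsilon_n(s)$. With probability at least $1-3e^{-s}$,
$$T/n\le\varepsilon,\qquad\Big(\sum_m(\widehat p_m-p_m)^2\Big)^{1/2}\le\varepsilon,\qquad\Big|\frac1n\sum_td^2(X_t,b_{m(t)})-W_M\Big|\le\varepsilon.$$

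Let $\Delta_m\le1$ be the distance from $b_m$ to the sample mean of slice $m$, with $\Delta_m=0$ for an empty slice. Let $|\Delta|$ be the Euclidean norm of this vector. Put
$$E=\frac1n\sum_td^2(X_t,b_{m(t)})-\sum_m\widehat p_m\widehat V_m.$$
By (1) and the definition of $T$, we have $\sum_m\widehat p_m\Delta_m^2\le E\le\varepsilon|\Delta|$. Cauchy–Schwarz then gives $\sum_mp_m\Delta_m^2\le2\varepsilon|\Delta|$. Hence $|\Delta|\le2K_0M\varepsilon$ and $0\le E\le2K_0M\varepsilon^2$. Therefore
$$\Big|\sum_m\widehat p_m\widehat V_m-W_M\Big|\le\varepsilon+2K_0M\varepsilon^2.$$
The same argument with one slice gives $|\widehat V-V(X)|\le\varepsilon+2\varepsilon^2$, outside two further events of probability at most $e^{-s}$ each.

For $y\in\Omega_m$, use $b(X\mid Y=y)$ as a candidate mean for slice $m$. Assumption 4 gives
$$0\le W_M-\mathbb E\,V(X\mid Y)\le L(K_0/M)^\beta.$$
Because $\widehat\rho_n\in[0,1]$, the error $|\widehat\rho_n-\rho|$ is at most the sum of the numerator and denominator errors, divided by $V(X)\ge v_0/16$. Finally, use $2\varepsilon\le M^{-\beta}+M\varepsilon^2$ and a union bound over the features. ∎

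*Proof of Corollary 1.* Take $s=n^{\zeta'}$ with $\zeta<\zeta'<1-(a+\tau)/(2\theta)$. The error bound in Theorem 1(b) is then $o(n^{-\tau})$, and $5pe^{-s}\le\exp(-n^\zeta)$ for large $n$. ∎

## Appendix B. Proofs of Proposition 1 and Theorem 2

To prove (4), we may assume that $U$ and $W$ have finite range. Indeed, they can be approximated in $L^2$ by finitely valued functions of themselves, and this does not increase $\alpha=\alpha(U,W)$. Let $\pi$ be the average of their laws, so that $2V(\pi)\ge V(U)+V(W)$.

*Proof of Proposition 1.* Real functions of $U$ and $W$ bounded by one have covariance at most $4\alpha$ in absolute value. Grothendieck's inequality, whose real constant is below $2$, gives for Hilbert valued $\phi$
$$|\mathbb E\langle\phi(U),\phi(W)\rangle-\langle\mathbb E\phi(U),\mathbb E\phi(W)\rangle|\le8\alpha\sup|\phi|^2.\tag{8}$$
Take $\phi$ as in the definition of $\delta$, with $\mu=\pi$. Then $|\phi|\le2r$ and $\langle\mathbb E\phi(U),\mathbb E\phi(W)\rangle\le|\int\phi\,d\pi|^2$. Hence
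$$\mathbb E\,d^2(U,W)\ge\mathbb E|\phi(U)-\phi(W)|^2\ge2V(\pi)-2\Big|\int\phi\,d\pi\Big|^2-64\alpha r^2.$$
Optimizing over $\phi$ proves the first claim.

For the second, let $d(x,y)/D\le|\phi(x)-\phi(y)|\le d(x,y)$, with $\phi$ vanishing at the center of the ball. By (8),
$$\mathbb E\,d^2(U,W)\ge V(\phi(U))+V(\phi(W))-16\alpha r^2.$$
Applying (2) to an independent copy gives $V(\phi(U))\ge V(U)/D^2$, and likewise for $W$. ∎

We also use two standard facts (Bradley, 2005). The coefficient $\alpha$ is at most the maximal correlation. For independent pairs of $\sigma$-fields, the maximal correlation between the two joins is the supremum of the individual maximal correlations (the Csáki–Fischer theorem).

**Lemma B.1.** Let $\gamma_z:[0,1]\to\mathcal X$ be the geodesic from $b=b(Z)$ to $z$. Then $b(\gamma_Z(y))=b$ for every $y\in[0,1]$.

*Proof.* Let $y>0$ and $w\in\mathcal X$. The triangle and Cauchy–Schwarz inequalities give
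$$d^2(w,Z)\le d^2(w,\gamma_Z(y))/y+(1-y)d^2(b,Z).$$
Take expectations and use $\mathbb E\,d^2(w,Z)\ge V(Z)$. We obtain $\mathbb E\,d^2(w,\gamma_Z(y))\ge y^2V(Z)$, with equality at $w=b$. ∎

*Proof of Theorem 2.* **Condition 1 implies condition 2.** If $\alpha>1/16$, then (4) is trivial, so assume $\alpha\le1/16$. Let $Q$ be the symmetrized law of $(U,W)$ on the support of $\pi$, and write $\partial(F)=Q(F\times F^c)$. Since $\Pr(U\in F)\Pr(W\in F)\le\pi(F)^2$,
$$\partial(F)\ge\pi(F)\pi(F^c)-\alpha.$$

We turn $Q$ into an expander by a pruning argument. Call $F$ *bad* if $\pi(F)\le1/2$ and $\partial(F)\le\pi(F)/4$. The empty set is bad, and every bad set has mass at most $4\alpha\le1/4$. Let $F_0$ be a maximal bad set. Then
$$\partial(F)\ge\pi(F\setminus F_0)/4\qquad\text{whenever }\pi(F)\le1/2.$$
This is clear if $F$ is not bad or $F\subset F_0$. Otherwise, $F\cup F_0$ has mass at most $1/2$ and is not bad, and the claim follows from $\partial(F\cup F_0)\le\partial(F)+\partial(F_0)$.

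Define
$$Q'(x,y)=Q(x,y)+\pi(x)\pi(y)\{\mathbf 1_{F_0}(x)+\mathbf 1_{F_0}(y)\}.$$
Its row sums are at most $3\pi(x)$. Also $Q'(F\times F^c)\ge\pi(F)/4$ whenever $\pi(F)\le1/2$. The chain with off-diagonal transition probabilities $Q'(x,y)/(6\pi(x))$ is therefore lazy and reversible, with conductance at least $1/24$.

By Cheeger's inequality, its spectral gap is at least $1/k$ with $k=1152$. Apply (3) to its $k$th power and use the triangle inequality:
$$V(U)+V(W)\le2V(\pi)\le\frac{Kk^2}3\big\{\mathbb E\,d^2(U,W)+32\alpha r^2\big\}.$$
Thus $\chi(\mathcal X)<1$.

**Condition 2 implies conditions 3 and 4.** Use Theorem 1(b) with $p=1$, $M=\lceil n^\theta\rceil$ and $s=\log n$.

**Failure of condition 1 implies (a) and (b).** Since (a) contradicts condition 4, this completes the proof.

Given a small $\epsilon>0$, choose a chain and a map violating (3) with $K=1/\epsilon$. Rescale so that $V(\phi(S_0))=1$, and put $o=b(\phi(S_0))$. The variable $D_0=d(\phi(S_0),o)$ has second moment one. By the scalar Poincaré inequality, its variance is at most $\epsilon$. Hence $\mathbb E(D_0-1)^2\le2\epsilon$.

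Compose $\phi$ with the $1$-Lipschitz projection onto the unit ball about $o$. Replace the transition matrix $P$ by $((I+P)/2)^k$, where $(3/4)^k\le e^{-c_0}$. The resulting series $(Z_t)$ has maximal correlations at most $e^{-c_0j}$, and
$$\sqrt{V(Z_0)}\ge1-\sqrt{2\epsilon},\qquad\mathbb E\max_{t\le n}d(Z_t,Z_1)\le nk\sqrt\epsilon.$$
Let $b=b(Z_0)$. By (1), $d(o,b)\to0$ as $\epsilon\to0$, so $d(Z_1,b)\to1$ in probability.

Take independent uniform variables $Y_t$ on $[0,1]$, independent of the chain. Put $X_t=\gamma_{Z_t}(Y_t)$ and use equal slices. Lemma B.1 gives $\rho=0$ and $V(X)=V(Z_0)/3$. The geodesics have length at most $2$, so Assumption 4 holds with $R=1$ and $L=8$. The law is thus admissible for small $\epsilon$.

By convexity of the metric, $d(X_t,\gamma_{Z_1}(Y_t))\le d(Z_t,Z_1)$. For fixed $n$ and $\eta$, the event
$$d(Z_1,b)\ge\tfrac12,\qquad\max_{t\le n}d(X_t,\gamma_{Z_1}(Y_t))\le\eta\tag{9}$$
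therefore has probability tending to one as $\epsilon\to0$.

On (9), we have $\sum_m\widehat p_m\widehat V_m\le(\eta+2/M)^2$. Also, $\widehat V^{1/2}+\eta$ is at least half the sample standard deviation of the $Y_t$. Letting $\eta$ and $\epsilon$ decrease sufficiently fast with $n$ proves (a).

For fixed $z$ in the unit ball with $d(z,b)\ge1/2$, the independent series $(\gamma_z(Y_t),Y_t)$ has $\rho=1$. Its Fréchet variance is at least $1/48$, so it is admissible. On (9), record $X_t$ as $\gamma_{Z_1}(Y_t)$. The recorded null sample is then arbitrarily close, in total variation, to a mixture of these alternatives. This proves (b). ∎

## Appendix C. Proof of Theorem 3

We build a fast mixing process whose windows of length $N$ span flat cones with the inner product of a long memory sequence. We then glue these cones into a Hadamard space. Two published results are used.

**(R1)** For every $q\ge2$ and $g$, there are arbitrarily large finite sets with permutations $\sigma_1,\dots,\sigma_q$ having two properties. The undirected multigraph with edges $x\to\sigma_a(x)$ has no cycle of length at most $g$. The operator $q^{-1}\sum_a\sigma_a$ has norm at most $2/\sqrt q$ on mean zero functions.

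Indeed, for independent uniform permutations the norm converges in probability to $2\sqrt{q-1}/q$ (Bordenave and Collins, 2019, Theorem 3; Akemann and Ostrand, 1976). The short cycle counts converge jointly to independent Poisson variables (Dumitriu et al., 2013), so they all vanish with positive limiting probability.

**(R2)** For every finite set of spherical simplices there is $k_0$ with the following property. A simplicial complex built from these simplices is CAT(1) if every clique spans a simplex and there is no induced cycle with length in $[4,k_0)$ (Januszkiewicz and Świątkowski, 2006, Theorem 14.1).

Fix a power of two $N\ge2$ and put $\epsilon=N^{-2}e^{-c_0N}$. The girth $g$ will be large in terms of $N$ and $\omega$ only.

### C.1. A tower of expanders

Choose a finite set $G_N$ with at least $4/\epsilon^2$ elements. For $k=N-1,\dots,1$, use (R1) to choose a set $G_k$ with at least $4/\epsilon^2$ elements and permutations $\sigma^k_a$ indexed by $a\in G_{k+1}$. Define a Markov chain $s_t=(\xi^1_t,\dots,\xi^N_t)$ by
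$$\xi^k_{t+1}=\sigma^k_{\xi^{k+1}_t}(\xi^k_t)\quad(k<N),$$
with $\xi^N_{t+1}$ drawn independently and uniformly.

Given $\xi^k_t$, the update of the first $k-1$ coordinates is a bijection. The uniform law is therefore stationary, and we use it. Write $\xi_t=\xi^1_t$. Since there are no multiple edges, two consecutive values at level $k$ determine the label at level $k+1$. Hence, for $k\le N$,
$$(\xi_t,\dots,\xi_{t+k-1})\ \text{ and }\ (\xi^1_t,\dots,\xi^k_t)\ \text{ determine each other.}\tag{10}$$
The process resembles a vine (Bedford and Cooke, 2002), with an expander linking the two ends of each window.

**Lemma C.1.** The maximal correlation between $(\xi_t)_{t\le0}$ and $(\xi_t)_{t\ge j}$ is at most $e^{-c_0j}$.

*Proof.* Let $P_{a,b}$ denote conditional expectation given $\xi_a,\dots,\xi_b$, with $P_{a,a-1}=\mathbb E$. We first show that, in operator norm on $L^2$,
$$\|P_{a,b-1}P_{a+1,b}-P_{a+1,b-1}\|\le\epsilon\qquad(a<b).\tag{11}$$
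Let $k=b-a$. If $k>N$, the left side vanishes by (10) and the Markov property.

If $k\le N$, the middle window is equivalent to $(\xi^1_{a+1},\dots,\xi^{k-1}_{a+1})$. The left and right windows are obtained by adjoining $\xi^k_a$ and $\xi^k_{a+1}$, respectively. By the bijectivity of the update, this pair is independent of the middle window. Its maximal correlation is at most $\epsilon$, by (R1) for $k<N$ and by independence for $k=N$. This proves (11).

For $a\le0$ and $1\le b\le N$, multiply (11) on the left by $P_{a,0}$ and sum over $b$. This gives
$$\|P_{a,0}P_{a+1,N}-P_{a+1,0}\|\le N\epsilon.$$
Multiply on the right by $P_{1,N}$ and sum over $1-N\le a\le0$:
$$\|P_{1-N,0}P_{1,N}-\mathbb E\|\le N^2\epsilon=e^{-c_0N}.$$
By (10), consecutive blocks of length $N$ form a Markov chain. The maximal correlation at lag $j$ is thus at most $(e^{-c_0N})^{\lceil j/N\rceil}\le e^{-c_0j}$. ∎

### C.2. The complex of windows

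A *word* is a possible value of $(\xi_1,\dots,\xi_k)$ with $k\le N$. Subwords always consist of consecutive letters. For $g>2N$, words are simple directed paths, and we identify them with their vertex sets. Two words are disjoint or intersect in a common subword.

For $k<N$, let $\Gamma_k$ be the undirected graph whose vertices are the words of length $k$. Each word of length $k+1$ is an edge joining its prefix to its suffix. By (10), $\Gamma_k$ is a covering of the graph on $G_k$, so its girth exceeds $g$.

Let $\Sigma$ be the simplicial complex whose simplices are the subsets of words.

**Lemma C.2.** Let $h=\max\{k_0,N+1\}$ and $g>h^2N^2$. Then every clique of $\Sigma$ spans a simplex, and $\Sigma$ has no induced cycle with length in $[4,k_0)$.

*Proof.* Take a clique or a cycle with at most $h$ vertices. Choose a word containing each of its edges, and let $\mathcal W$ consist of these words and all their subwords. As $|\mathcal W|<g$, the words of length $k+1$ in $\mathcal W$ form a forest in $\Gamma_k$ for every $k$. In particular, all words in $\mathcal W$ are paths in one forest in $\Gamma_1$.

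Insert the words of $\mathcal W$ in order of nondecreasing length, joining two vertices when they lie in an inserted word. We show by induction that the resulting graph has no induced cycle of length at least four, and that each of its cliques lies in an inserted word. This proves the lemma, since it also excludes cliques of size $N+1$.

The claim is clear for words of length one. Suppose that we insert $w=(x,S,y)$ of length $k+1$. Its proper subwords are already present. Any word containing both $x$ and $y$ contains $w$. Thus exactly one edge, $xy$, is added.

We claim that $S$ separates $x$ from $y$ in the old graph. Otherwise, take a shortest path $x=y_0,\dots,y_r=y$ avoiding $S$. It is induced, and $r\ge2$. Every vertex of $S$ is adjacent to both ends. It is then adjacent to every $y_i$, since otherwise there would be an induced cycle of length at least four. Each $w_i=S\cup\{y_{i-1},y_i\}$ is therefore a clique of size $k+1$, and hence an inserted word.

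Cyclically consecutive members of $w,w_1,\dots,w_r$ intersect in the distinct sets $S\cup\{y_i\}$. Paths in a forest intersect in subpaths, so these sets are prefixes or suffixes of length $k$. The words $w,w_1,\dots,w_r$ thus form a cycle in $\Gamma_k$. This contradicts the forest property and proves the claim.

It follows that all common neighbors of $x$ and $y$ lie in $S$, so every new clique lies in $w$. Any cycle through the new edge meets $S$. If its length is at least four, it has a chord from that vertex of $S$ to $x$ or $y$. This completes the induction. ∎

### C.3. The cone and its mean

For a finitely supported $c:\mathbb Z\to\mathbb R$, write $c(I)=\sum_{t\in I}c_t$. With $I_{a,j}=[a,a+2^j)$, define
$$\|c\|^2=\sum_{j\ge0}2^{-j(1+2\omega)}\sum_{a\in\mathbb Z}c(I_{a,j})^2.$$
This is a shift invariant inner product norm. A unit mass has norm $\nu=(1-2^{-2\omega})^{-1/2}$. If $c$ is supported on $N$ consecutive integers, the term with $2^j=2N$ gives
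$$\|c\|\ge\tfrac12N^{-\omega}\Big|\sum_tc_t\Big|.\tag{12}$$

Let $\mathcal C_N$ be the set of nonnegative functions on $G_1$ that are supported on a word. Give the orthant of each word the norm above, numbering its vertices consecutively. These norms agree on intersections. With the resulting length metric, $\mathcal C_N$ is the Euclidean cone over a piecewise spherical realization of $\Sigma$.

The simplices have finitely many shapes, which depend only on $N$ and $\omega$. By Lemma C.2 and (R2), $\Sigma$ is CAT(1) for large $g$. Hence $\mathcal C_N$ is a locally compact Hadamard space (Bridson and Haefliger, 1999, Theorem II.3.14). Straight segments in cells are local geodesics, and hence geodesics. Every orthant is thus an isometrically embedded convex subset.

**Lemma C.3.** For large $g$, the Fréchet mean of the unit mass at $\xi_0$ is the apex.

*Proof.* Fix a direction $\sigma\in\Sigma$ and a vertex $u_0$ in its support. Let $d_G$ be the graph distance in $\Gamma_1$, and define a function on $\Sigma$ by
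$$F(x)=\frac{\sum_ux_u\,d_G(u,u_0)}{\sum_ux_u}.$$
On a simplex, the coefficients $d_G(u,u_0)$ differ from their minimum by integers in $[0,N)$. Up to additive constants, only finitely many smooth functions on finitely many shapes can occur. Hence $F$ is $\Lambda$-Lipschitz, with $\Lambda$ depending only on $N$ and $\omega$.

As $F(\sigma)<N$, every vertex within angle $\pi$ of $\sigma$ lies within graph distance $r_0=\lceil N+\pi\Lambda\rceil$ of $u_0$. The graph is regular of degree at least four. If $g>2r_0+2$, the ball of radius $r_0+1$ has at least twice as many vertices as the ball of radius $r_0$. So at least half of all vertices are at angle at least $\pi$ from $\sigma$, and
$$\mathbb E\cos\min\{\pi,d_\Sigma(\sigma,\xi_0)\}\le0.$$
By the cosine formula for the cone, the Fréchet function at radius $t$ in direction $\sigma$ is at least $t^2+\nu^2$. Its value at the apex is $\nu^2$. ∎

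### C.4. The embedding

**Lemma C.4.** Let $H=(1-2^{-\omega})^{-1}$. There is a map $\Phi$ from $\mathcal C_N$ to Hilbert space, vanishing at the apex, such that
$$\frac{d(x,y)}{12H^2}\le|\Phi(x)-\Phi(y)|\le\sqrt3\,d(x,y).$$

*Proof.* Let $x$ be supported on a word $w$. If $e$ is the edge of $w$ between positions $a-1$ and $a$, put
$$\psi_{e,j}(x)=\min\{x(I_{a-2^j,j}),\,x(I_{a,j})\}.$$
For other edges of $\Gamma_1$, put $\psi_{e,j}(x)=0$. The value vanishes unless $x$ has mass on both sides of $e$, so it does not depend on the choice of $w$. Define
$$\Phi(x)=\Big((x_u)_u,\ \big(2^{-j(1+2\omega)/2}\psi_{e,j}(x)\big)_{e,j}\Big).$$

First let $x$ and $y$ lie in one orthant. Let $A_j^2$ be the $j$th term of $\|x-y\|^2$. Let $B_j^2$ be the contribution of the coordinates $(e,j)$, over all $e$, to $|\Phi(x)-\Phi(y)|^2$. Thus
$$|\Phi(x)-\Phi(y)|^2=A_0^2+\sum_jB_j^2.$$
The minimum of two numbers is $1$-Lipschitz on $\mathbb R^2$, so $B_j^2\le2A_j^2$. This proves the upper bound on each orthant, and hence for the length metric.

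The mass of an interval of length $2^{j+1}$ is the minimum plus the maximum of the masses of its halves. The maximum is also $1$-Lipschitz. Minkowski's inequality gives
$$A_{j+1}\le2^{-(1+2\omega)/2}(B_j+\sqrt2A_j)\le B_j+2^{-\omega}A_j.$$
Taking $\ell_2$ norms over $j$, we obtain
$$\|x-y\|\le H|\Phi(x)-\Phi(y)|\qquad\text{within an orthant.}\tag{13}$$

Now let $x$ and $y$ be supported on words $w$ and $w'$, and put $\Delta=|\Phi(x)-\Phi(y)|$. Let $x_*$ and $y_*$ be their restrictions to $w\cap w'$. The set $w\setminus w'$ consists of at most two subwords. If $x'$ is the restriction of $x$ to one of them, then $0\le\Phi(x')\le\Phi(x)$ coordinatewise, and $\Phi(y)$ vanishes on the support of $\Phi(x')$. Hence $|\Phi(x')|\le\Delta$, and (13) gives $\|x'\|\le H\Delta$.

It follows that $d(x,x_*)\le2H\Delta$, and likewise $d(y,y_*)\le2H\Delta$. By (13) and the upper bound,
$$d(x_*,y_*)\le H(\Delta+4\sqrt3H\Delta).$$
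Adding the three distances gives $d(x,y)\le12H^2\Delta$. ∎

### C.5. Completion of the proof

Let $\mathcal X$ be the $\ell_2$ product, over $i\ge1$, of the closed balls of radius $1/i$ about the apex of $\mathcal C_{2^i}$. It is a compact Hadamard space. The product of the maps in Lemma C.4 has distortion at most $12\sqrt3H^2\le84/\omega^2$, because $H\le2/\omega$. By Proposition 1 and Theorem 2, $\mathcal X$ is expander-free. This proves (a).

Run independent towers for $N=2^i$. Let the $i$th coordinate of $Z_t$ be the mass $1/(i\nu)$ at the current vertex $\xi_t$ of tower $i$. Lemma C.1 and the Csáki–Fischer theorem give $\alpha(j)\le e^{-c_0j}$. By Lemma C.3, $b(Z_0)$ is the product $o$ of the apexes.

For $n\ge2$, take $i=\lceil\log_2n\rceil$. The $i$th coordinates of $Z_1,\dots,Z_n$ lie in one flat convex orthant. Their Fréchet mean is their linear average, which has total mass $1/(i\nu)$. By (12),
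$$d(\widehat b_n,o)\ge\frac{(2n)^{-\omega}}{2i\nu}.$$
This proves (b).

Finally, take independent uniform variables $Y_t$ on $[0,1]$, independent of $(Z_t)$, and put $X_t=Y_tZ_t$. With $R^2=\sum_ii^{-2}$, the law is admissible and $V(X)=R^2/3$. Lemma B.1 gives $\rho=0$.

The difference $\widehat V-\sum_m\widehat p_m\widehat V_m$ is a sum of nonnegative contributions from the factors. In factor $i=\lceil\log_2n\rceil$, the contribution is the Euclidean between-slice variance. Let $\bar Y_m$ and $\bar Y$ be the slice averages and the overall average of the target. By (12) and $\widehat V\le R^2$,
$$\widehat\rho_n\ge\frac{(2n)^{-2\omega}}{4i^2\nu^2R^2}\sum_m\widehat p_m(\bar Y_m-\bar Y)^2.$$
For $M\ge2$ equal slices, the within-slice variance of the target is at most $1/16$. Its sample variance tends to $1/12$ almost surely. The last sum is therefore eventually at least $1/100$, uniformly in $M$. This proves (c). ∎

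## References

Akemann, C.A., Ostrand, P.A., 1976. Computing norms in group C*-algebras. *American Journal of Mathematics* 98.

Bedford, T., Cooke, R.M., 2002. Vines: a new graphical model for dependent random variables. *Annals of Statistics* 30.

Billera, L.J., Holmes, S.P., Vogtmann, K., 2001. Geometry of the space of phylogenetic trees. *Advances in Applied Mathematics* 27.

Bordenave, C., Collins, B., 2019. Eigenvalues of random lifts and polynomials of random permutation matrices. *Annals of Mathematics* 190.

Bradley, R.C., 2005. Basic properties of strong mixing conditions. A survey and some open questions. *Probability Surveys* 2.

Bridson, M.R., Haefliger, A., 1999. *Metric Spaces of Non-Positive Curvature*. Springer.

Brunel, V.-E., Serres, J., 2024. Concentration of empirical barycenters in metric spaces. arXiv:2303.01144.

Bulté, M., Sørensen, H., 2024. An autoregressive model for time series of random objects. arXiv:2405.03778.

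Chen, Y., He, S., Chen, X., 2026. Large-scale asset selection via metric dependence with enriched high frequency information. arXiv:2605.02326.

Dumitriu, I., Johnson, T., Pal, S., Paquette, E., 2013. Functional limit theorems for random regular graphs. *Probability Theory and Related Fields* 156.

Escande, P., 2024. On the concentration of the minimizers of empirical risks. *Journal of Machine Learning Research* 25.

Fan, J., Lv, J., 2008. Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society, Series B* 70.

Fujiwara, K., Toyoda, T., 2012. Random groups have fixed points on CAT(0) cube complexes. *Proceedings of the American Mathematical Society* 140.

Gromov, M., 2003. Random walk in random groups. *Geometric and Functional Analysis* 13.

He, S., Chen, Y., Chen, X., 2026. The Fréchet correlation coefficient for heterogeneous random objects. arXiv:2604.10482.

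Ibragimov, I.A., 1975. A note on the central limit theorem for dependent random variables. *Theory of Probability and its Applications* 20.

Izeki, H., Nayatani, S., 2005. Combinatorial harmonic maps and discrete-group actions on Hadamard spaces. *Geometriae Dedicata* 114.

Januszkiewicz, T., Świątkowski, J., 2006. Simplicial nonpositive curvature. *Publications Mathématiques de l'IHÉS* 104.

Kondo, T., 2012. CAT(0) spaces and expanders. *Mathematische Zeitschrift* 271.

Le Gouic, T., Paris, Q., Rigollet, P., Stromme, A.J., 2023. Fast convergence of empirical barycenters in Alexandrov spaces and the Wasserstein space. *Journal of the European Mathematical Society* 25.

Mendel, M., Naor, A., 2013. Spectral calculus and Lipschitz extension for barycentric metric spaces. *Analysis and Geometry in Metric Spaces* 1.

Merlevède, F., Peligrad, M., Rio, E., 2009. Bernstein inequality and moderate deviations under strong mixing conditions. In: *High Dimensional Probability V*. IMS.

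Rico, Z.F., Schötz, C., 2026. Finite-sample bounds for Fréchet means of dependent data in metric spaces with curvature bounded above. arXiv:2610.13362.

Sturm, K.-T., 2003. Probability measures on metric spaces of nonpositive curvature. *Contemporary Mathematics* 338.
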